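# On the running time of the simulated annealing algorithm for macro placement with an overlap penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give finite-time lower bounds for simulated annealing applied to macro placement on a grid. The cost is the enveloping area plus a weighted overlap, and the initial placement is uniformly random.

Let $n$ unit squares be relocated one at a time to random cells of a grid whose side lies between $n$ and a fixed power of $n$. The optimal area is $n$. We prove that for $\ln n\ll\ln T\ll\sqrt n$ the best area attainable in $T$ steps is $(1+o(1))(n/\ln T)^2$, and that reaching the optimum takes at least $2^{(1-o(1))\sqrt n}$ steps. These lower bounds hold for all temperatures and penalty weights, even adaptive ones. For unit shifts, monotone schedules and a suitable grid size we obtain an area bound of the same order, for $\ln T$ up to a constant times $n^{1/23}$.

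Finally, for relocation moves and decreasing temperatures, we construct an instance that an oscillating weight solves in $n^4$ steps, whereas every prescribed nondecreasing weight needs $\exp(\Omega(n^{1/3}))$ steps.

## 1 Introduction

When the feasible solutions of a problem are hard to connect by simple moves, the annealing algorithm is commonly allowed to visit infeasible ones, at a price that rises as the temperature falls. Schuur [12] formalized this as a *parameter dependent penalization*. He proved that the equilibrium distribution concentrates on the optimal solutions, provided only that the penalties tend to infinity. His leading example is macro placement with a penalty on overlap. He also singled out a monotonicity condition, (PC), which his proofs do not need but which he considered natural to impose.

Later work removed the equilibrium assumption. Sufficient conditions for convergence appear in [4] and [9], and [8] extends Hajek's necessary and sufficient condition [7]. These results concern a fixed instance and unlimited time.

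Lower bounds in terms of the instance size are known for matching [11] and, at fixed temperature, through the density of states [10]. The closest work is that of Chen, Mikulincer, Reichman and Wein [2]. On specially constructed graphs they prove nearly linear approximation gaps for independent sets, even under adaptive temperatures. In these papers the cost function is fixed. We know of no such bound for placement with a tunable penalty.

The present paper supplies such bounds, always for a uniformly random start. Section 2 describes the algorithm. In section 3 we treat $n$ unit squares under random relocation and determine the trade-off between area and time, including its constant, for $\ln n\ll\ln T\ll\sqrt n$. In polynomial time, on a grid of polynomial side at least $n$, every choice of temperatures and weights misses the optimum by a factor $\Omega(n/\ln^2 n)$. In section 4 we prove a gap of the same order for unit shifts, assuming a monotone schedule and a grid of suitable size. In section 5 we return to relocation and show that imposing (PC) on a prescribed decreasing schedule can turn a polynomial running time into an exponential one. Section 6 discusses the scope of the results.

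## 2 Outline of the placement algorithm

Labelled rectangles with integer sides and fixed orientation are placed on a grid of unit cells. Let $\overline{\mathcal S}$ be the set of all placements and $\mathcal S$ the set of those without overlap. The *envelope* of a placement is the smallest axis-parallel rectangle containing it. It has width $W$, height $H$ and area $A=WH$. The overlap $O$ is the sum of the areas of all pairwise intersections. We wish to minimize $A$ over $\mathcal S$, and anneal on $\overline{\mathcal S}$ with

$$\overline f_c=A+\lambda(c)\,O,\qquad \lambda(c)\ge 0. \tag{2.1}$$

This is a parameter dependent penalization in the sense of [12] if $\lambda(c)\to\infty$ as $c\downarrow0$. Condition (PC) requires this growth to be monotone. The choice in [12, (4.6)] is

$$\lambda(c)=\gamma/c. \tag{2.2}$$

A candidate is generated by selecting a rectangle uniformly and applying one of two mechanisms.

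- **Relocation.** Its lower left cell is sent to a uniformly chosen cell of the grid.
- **Unit shift.** It is translated by one cell in one of the four directions, chosen uniformly.

Candidates that do not fit on the grid are discarded. Both generation matrices are symmetric and irreducible.

Throughout, the initial placement $X_0$ is uniform on $\overline{\mathcal S}$. Step $t$ leads from $X_{t-1}$ to $X_t$ and uses a temperature $c_t>0$ and a weight $\lambda_t\geq0$. We write the Metropolis criterion as

$$\Delta A+\lambda_t\,\Delta O\le c_t\,\xi_t, \tag{2.3}$$

where the $\xi_t$ are independent standard exponential variables. We put $\mu_t=\lambda_t/c_t$.

The sequence $(c_t,\lambda_t)$ is called a *control*. In an *adaptive* control, $(c_t,\lambda_t)$ may depend arbitrarily on everything that happened before step $t$. A *monotone* control is prescribed in advance, with $c_t$ nonincreasing and $\lambda_t$ nondecreasing. Thus (PC) together with a decreasing cooling schedule gives a monotone control.

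Let $A_T^*$ be the least area of a feasible placement among $X_0,\dots,X_T$, or $\infty$ if there is none. Let $Q$ be the number of unit squares minus the number of distinct cells they occupy.

We need two standard tools. The first is Chernoff's bound. A sum $X$ of independent indicators with mean $a$ satisfies

$$\mathbb P(X\le a/2)\le e^{-a/8},\qquad \mathbb P(X\ge 2a)\le e^{-a/3},\qquad \mathbb P(X\ge s)\le 2^{-s}\quad(s\ge 6a). \tag{2.4}$$

The second is a drift estimate of the type given in [6].

**Lemma 2.1** *Let $(Y_t)_{t\ge s}$ be an adapted integer process with $|Y_{t+1}-Y_t|\le1$, let $\sigma\geq s$ be a stopping time, and let $0<p\le1$. Suppose that whenever $t<\sigma$ and $Y_t\ge1$, the conditional probability of a step down is at least $p$ and at least twice that of a step up. If $y\ge0$, $Y_s\le y$ and $t-s\ge5y/p$, then*

$$\mathbb P(Y_t\ge\ell,\ t\le\sigma)\le(7/p)\,2^{-\ell/2}. \tag{2.5}$$

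**Proof** Put $G_t=2^{\max(Y_t,0)/2}$. Since $(1-2^{-1/2})-(2^{1/2}-1)/2>1/12$, on $\{t<\sigma\}$ the conditional mean of $G_{t+1}$ is at most $(1-p/12)G_t$ if $Y_t\geq1$. Otherwise it is at most $\sqrt2$. In both cases it is at most $(1-p/12)G_t+1/2$. Hence

$$\mathbb E[G_t;\,t\le\sigma]\le2^{y/2}e^{-p(t-s)/12}+6/p\le7/p,$$

and Markov's inequality applies. □

## 3 Area versus time for identical squares

Consider $n$ unit squares on an $L\times L$ grid, moved by relocation. The envelope can lose a column only when all squares have left it, and nothing rewards any departure but the last. A related obstruction underlies the tree example of [2]. The following theorem shows that no use of the overlap penalty overcomes it.

**Theorem 3.1** *Let $n\ge256$, $T\geq1$, and let $v$ be an integer with $\sqrt n\le v\le\min(n,L/2)$. Under relocation, every adaptive control satisfies*

$$\mathbb P\big(\min(W(X_t),H(X_t))<v\text{ for some }t\le T\big)\le n^5LT\left(1+\frac n{v^2}\right)^{-v}. \tag{3.1}$$

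**Proof** A *strip* is a set of $v-1$ consecutive columns or rows. There are at most $2L$ strips. Let $N_J$ be the number of occupied *cells* outside the strip $J$, and let $\sigma$ be the first time that $N_J\le1$ for some $J$. It suffices to bound $\mathbb P(\sigma\le T)$. A step changes $N_J$ by at most one. Before time $\sigma$, any $n-1$ of the squares span at least $v$ columns and $v$ rows.

Fix $J$, vertical say. Consider a placement before time $\sigma$ with $N=N_J<v$, and condition on the next threshold $\eta=c_t\xi_t$. Let $u\ge1$ be the number of columns of the envelope outside $J$. Call a row of the grid *near* if its distance from the envelope is at most $\eta/W$, and let $g$ be the number of near rows. Then

$$W\le u+v-1\le uv,\qquad g\ge\min(L,H+\lfloor\eta/W\rfloor),\qquad F:=ug\ge v. \tag{3.2}$$

We count the pairs (square, target cell) that change $N$.

At least $n-N$ squares are not the sole occupant of a cell outside $J$. The near rows of the $u$ columns contain at least $F-N$ empty cells. Sending such a square to such a cell gives $\Delta O\le0$ and $\Delta A\le\eta$. So at least $(n-N)(F-N)$ pairs are accepted and increase $N$.

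To decrease $N$, the moving square must be the sole occupant of a cell outside $J$. Then $\Delta O\ge0$, so acceptance requires $\Delta A\le\eta$. The target is either one of the occupied cells outside $J$ or a cell of $J$.

If removing the square leaves the envelope unchanged, the target row must be near. This leaves at most $(v-1)F$ targets in $J$. At most four squares change the envelope when removed. For these the new width is still at least $v$, so the new height is at most $(WH+\eta)/v\le u(H+\eta/W)$. By (3.2), the number of possible target rows is then at most

$$\min\big(L,\,2u(H+\eta/W)\big)\le3F.$$

Altogether at most $N^2+(N+8)(v-1)F\le(N+8)vF$ accepted pairs decrease $N$. Now $F/(F-N)\le v/(v-N)$ for every $\eta$. The probability of a decrease is therefore at most

$$\rho_N=\frac{(N+8)\,v^2}{(n-N)(v-N)} \tag{3.3}$$

times that of an increase, whatever the control.

Put $x=n/v^2$ and $m=\lfloor(v+1)x/(1+x)\rfloor$. Then $m\le n/v\le\sqrt n\le v$. The index $m$ gives the largest term in the expansion of $(1+x)^v$, so

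$$\binom vm x^m\ge\frac{(1+x)^v}{v+1}. \tag{3.4}$$

If $m<2$, then $(1+x)^v\le2n$ and (3.1) is trivial. Otherwise define $d_1=1$, $d_j=\rho_2\cdots\rho_j$ and $\phi(j)=\sum_{i=j}^{m-1}d_i$.

By (3.3), before time $\sigma$ the expected increment of $\phi(N_J)$ is nonpositive unless $N_J=m$, and in that case it is at most $d_{m-1}$. Also $\phi(1)\ge1$. Thus, if all strips start with at least $m$ occupied cells outside them,

$$\mathbb P(\sigma\le T,\ N_J(X_\sigma)=1)\le T\,d_{m-1}. \tag{3.5}$$

We have

$$\prod_{j=2}^{m-1}(n-j)\ge\frac{n^{m-2}}2,\qquad\prod_{j=2}^{m-1}(v-j)\ge\frac{m!}{v^2}\binom vm,\qquad\prod_{j=2}^{m-1}(j+8)\le\frac{m!\,m^7}9 .$$

Together with (3.4) these give

$$d_{m-1}\le\frac{2m^7(vx)^2}{9\binom vm x^m}\le\frac49\,n^5(1+x)^{-v}. \tag{3.6}$$

Finally, place the squares of $X_0$ one by one. While fewer than $m$ cells outside $J$ are occupied, the next square occupies a new one with probability at least $1/2$. By (2.4),

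$$\mathbb P(N_J(X_0)<m)\le e^{-n/16}\le e^{-\sqrt n}\le(1+x)^{-v}.$$

Summing this bound and (3.5) over all strips proves (3.1). □

The proof uses only that the penalty is a nondecreasing function of $O$. It therefore also covers nonlinear penalties and fixed charges for infeasibility.

For the rest of this section let $n\le L\le n^d$ with $d$ fixed, so that the optimal area is $n$. For $v=\lfloor\sqrt n\rfloor+1$ we have $(1+n/v^2)^v\ge(2-2/v)^v\ge2^{\sqrt n}/4$. Hence

$$\mathbb P\big(A(X_t)\le n\text{ for some }t\le T\big)\le4n^5LT\,2^{-\sqrt n}. \tag{3.7}$$

For polynomial $T$ we may instead take $v$ to be a small multiple of $n/\ln n$. With high probability the area then stays within a factor $O(\ln^2n)$ of $n^2$, or above. For comparison, $n^2$ is the area obtained by putting the squares along a diagonal.

We next show that (2.2), with just two temperatures, matches the lower bound.

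**Lemma 3.2** *Let $n\le L\le n^d$, let $v$ be an integer with $2\sqrt n\le v\le n$, and put $T=2\lceil n^4L^6e^{n/v}\rceil$. Use relocation and (2.2) with $\gamma=1/(nT^4)$. Take $c=T^{-1}$ in the first half of the run and $c=T^{-4}$ in the second. Then $\mathbb P(A_T^*\le v^2)\to1$ as $n\to\infty$, uniformly in $v$.*

**Proof** With probability $1-o(1)$, and independently of the candidates, $T^{-2}\le\xi_t\le T/2$ for all $t\le T$. Assume this. Since $|\Delta O|<n$, the criterion (2.3) becomes $\Delta A\le0$ in the first half and $\Delta(nA+O)\le0$ in the second. In particular $A$ never increases.

Consider a placement in the first half with $A>v^2$, say with $W\ge v+1$. Call a placement *loose* if some side of its envelope is touched by only one square. From a loose placement the next step lowers $A$ with probability at least $1/(nL^2)$. Until the placement becomes loose, the envelope is constant and a candidate is accepted exactly when its target lies in that envelope.

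Follow this last rule for $s=\lceil nL^2\ln(2n)\rceil$ steps. With probability at least $1/2$ every square is relocated. Given this, the positions are independent and uniform in the envelope, so its last column is empty with probability $(1-1/W)^n\ge e^{-n/v}$. In that event the actual placement has become loose at an earlier step.

Thus $A$ decreases within $s$ steps with probability at least $e^{-n/v}/(2nL^2)$. At most $L^2$ decreases are needed. The expected time to reach $A\le v^2$ is therefore at most $2nL^4se^{n/v}=o(T)$.

Since $e^{1/2}<2$, inequality (3.7) shows that $A>n$ throughout the run with probability $1-o(1)$. While $A>n$ and $O>0$, some overlapping square can move to an empty cell of the envelope. This lowers the integer $nA+O\le2nL^2$. So in the second half the expected time until $O=0$ or $A\le n$ is at most $2n^2L^4=o(T)$. Markov's inequality completes the proof. □

**Theorem 3.3** *Let $n\le L\le n^d$ and $0<\varepsilon<1$, and suppose that $\ln T/\ln n\to\infty$ and $\ln T/\sqrt n\to0$. Under relocation, for every adaptive control,*

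$$A_T^*\ge(1-\varepsilon)\,(n/\ln T)^2 \tag{3.8}$$

*with probability tending to one. For (2.2) with a suitable $\gamma$ and a suitable monotone schedule,*

$$A_T^*\le(1+\varepsilon)\,(n/\ln T)^2 \tag{3.9}$$

*with probability tending to one.*

**Proof** Apply theorem 3.1 with $v=\lceil(1-\varepsilon/2)n/\ln T\rceil$. Here $n/v^2\to0$, so $(1+n/v^2)^v=T^{1/(1-\varepsilon/2)+o(1)}$, while $n^5L=T^{o(1)}$. This gives (3.8). For (3.9), apply lemma 3.2 with $v=\lfloor(1+\varepsilon/3)n/\ln T\rfloor$. It needs $T^{1/(1+\varepsilon/3)+o(1)}\le T$ steps. □

## 4 Local translations

With unit shifts a border column is replenished only from its neighbour, and we must rule out that a rising penalty drains the border region. We first control a strip along the border by a time reversal identity that goes back to Crooks [3]. We then let isolated squares of that strip diffuse to the border.

**Theorem 4.1** *There is a constant $0<\kappa<1$ such that the following holds for large $n$. Place $n$ unit squares on an $L\times L$ grid, where $k=n/L$ satisfies $\ln n\le k\le n^{1/23}$. Under unit shifts, for every monotone control and every $T\geq1$,*

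$$\mathbb P\big(A(X_t)<L^2\text{ for some }t\le T\big)\le Te^{-\kappa k}. \tag{4.1}$$

**Proof** Put $\nu_t=\min(\mu_t,k)$, and let $Z$ be the chain that starts at $X_0$ and accepts when $\nu_t\Delta O\le\xi_t$. Driven by the same randomness, $X$ and $Z$ agree as long as $\xi_t<k$ and each of the four border lines holds at least two squares. It is therefore enough to control the border lines for $Z$, and by symmetry we treat the first column.

We extend $Z$ to negative times by setting $\nu_t=0$ for $t\le0$, with $Z_t$ distributed according to the uniform law $U$ at those times. This is consistent because $U$ is invariant when $\nu_t=0$.

Write $O_t=O(Z_t)$. Put $h_t=0$ for $t\le0$, and for $t>0$ put

$$h_t=\sum_{s=1}^t\nu_s(O_{s-1}-O_s)=\sum_{s=1}^t(\nu_s-\nu_{s-1})(O_{s-1}-O_t). \tag{4.2}$$

The transition matrices satisfy $P_s(x,y)e^{-\nu_s(O(x)-O(y))}=P_s(y,x)$. Multiplying along paths and summing gives $\mathbb E[e^{-h_t};Z_t\in E]=U(E)$ for every set $E$. Hence

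$$\mathbb P(Z_t\in E,\ h_t\le a)\le e^a\,U(E). \tag{4.3}$$

Under $U$, the variable $Q$ is dominated by a binomial with mean $n^2/L^2=k^2$. Since $O\le Q^2$, we get $U(O\ge36k^4)\le2^{-6k^2}$. The sequence $\nu_t$ is nondecreasing, so (4.2) gives $h_t\le0$ at the first time $t\geq0$ with $O_t\ge36k^4$. By (4.3), except with probability $(T+1)2^{-6k^2}$,

$$O_t<36k^4\quad\text{and hence}\quad h_t\le36k^5\qquad(0\le t\le T). \tag{4.4}$$

Let $r=\lceil k^5\rceil$. Call a square *isolated* if no other square lies within distance $4r^2$ of it in the maximum norm. Let $E$ be the set of placements with fewer than $rk/4$ isolated squares in the first $r$ columns. We claim that

$$U(E)\le4\cdot2^{-rk/12}. \tag{4.5}$$

By (2.4), except with probability $3\cdot2^{-rk/12}$, the first $r$ columns hold between $rk/2$ and $2rk$ squares and the first $5r^2$ columns hold at most $10r^2k$. Condition on which squares lie in the first $r$ columns and on the positions of all others. Then place the former one by one.

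Say that a square *clashes* if it lands within vertical distance $4r^2$ of a square already present in the first $5r^2$ columns. Since $L\ge k^{22}$, this has conditional probability at most $10r^2k(8r^2+1)/L\le100/k$. So there are at most $rk/12$ clashes, except with probability $2^{-rk/12}$. The squares that do not clash are more than $4r^2$ apart vertically, so each clash spoils the isolation of at most two of them. At most $rk/4$ squares thus fail to be isolated, which proves (4.5).

Let $m=nr^2$. By (4.3) and (4.5), the probability that (4.4) holds but $Z_{t-m}\in E$ for some $0\le t\le T$ is at most

$$4(T+1)\,e^{36k^5}\,2^{-k^6/12}. \tag{4.6}$$

Now condition on a placement $Z_{t-m}\notin E$. Except with probability $2ne^{-r^2/8}$, every square is selected between $r^2/2$ and $2r^2$ times in the next $m$ steps. Given such a sequence of selections, the isolated squares meet no other square and move independently.

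The column of an isolated square performs a walk with steps $\pm1$, each of probability $1/4$, blocked at the ends of the grid. This is the folded image of the corresponding free walk on $\mathbb Z$. Starting in column $x\le r$, the square is therefore in column 1 after $s\in[r^2/2,2r^2]$ selections with probability at least

$$4^{-s}\binom{2s}{s+x-1}\ge\frac{\kappa_1}r,$$

where $\kappa_1>0$ is an absolute constant, by Stirling's formula. By (2.4), column 1 holds fewer than two squares at time $t$ with probability at most $e^{-\kappa_1k/32}$.

Summing all exceptional probabilities over $t\le T$ and the four sides, and using $k\geq\ln n$, we obtain (4.1). □

For $\ln n\le\ln T\le\kappa n^{1/23}/3$, take $L=\lfloor\kappa n/(2\ln T)\rfloor$. With probability at least $1-1/T$ the area then remains of order $(n/\ln T)^2$ for $T$ steps, although the optimum is at most $\lceil\sqrt n\rceil^2$.

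## 5 Monotone versus oscillating penalizations

A long rectangle can do what unit squares cannot. When it lies on a border row, the overlap penalty rewards every square that leaves that row. We now show that this effect can be exploited repeatedly if the penalty is switched off in between, but not under a monotone control.

Let $L$ be a large multiple of 4 and put

$$n=(16L)^3,\qquad M=n^2,\qquad k=n/L=4096L^2. \tag{5.1}$$

The grid has $L$ rows and $M$ columns. It carries $n$ unit squares and one horizontal $M\times1$ *bar*, all moved by relocation. Thus $A=MH$, and the optimal placements have height 2.

A *bar step* is a step in which the bar is selected and the candidate fits. Bar steps occur independently with probability $1/u$, where $u=(n+1)M$, and their target row is uniform.

Alternating between relaxed and enforced constraints is familiar in heuristics as strategic oscillation [5]. A nonmonotone *temperature* is shown to help on an artificial cost function in [1]. In the next theorem the temperature decreases and only the weight oscillates.

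**Theorem 5.1** *For the instance (5.1) with relocation, there are a parameter dependent penalization (2.1) and a strictly decreasing cooling schedule of at most $n^4$ steps that end in an optimal placement with probability at least $1-e^{-L/5}$.*

**Proof** A *cycle* consists of $u$ steps with weight 0 followed by $(L+1)u$ steps with weight 1. We run $12L^2$ cycles, then $u$ steps with weight 1, and finally $L^2u$ steps with weight $3n/2$. The total is less than $n^4$.

Choose any strictly decreasing temperatures $c_t\le1/n$. Put $\lambda(c_t)=\lambda_t$, and $\lambda(c)=1/c$ for all other $c$. All cost differences are integers. Hence, except with probability $n^4e^{-n}$, a move is accepted exactly when it does not increase the cost. Assume this.

Since $|\Delta O|\le n<M$, a weight of at most 1 rejects all moves that raise $H$ and accepts all that lower it. Let $H\ge2$. The envelope can then be changed only by a rectangle that is alone in the top or bottom row. For such a rectangle, at most one target row changes the envelope and preserves $H$, and at least one lowers $H$. So a cycle lowers $H$ with at least half the probability that it changes the envelope.

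Follow a cycle for as long as its envelope is unchanged. With probability at least $(1-1/e)/L$, the part with weight 0 contains a bar step and the last such step puts the bar in the top row. With probability at least $1-1/n$, the first $n^2$ steps with weight 1 contain no bar step.

In each of these $n^2$ steps, any given square is sent to an uncovered cell of the envelope with probability at least $1/(2nL)$, and this removes all its overlap. The expected overlap thus contracts by a factor $1-1/(2nL)$ per step. So $O$ reaches zero, except with probability $n^2e^{-n/(2L)}$. The bar is then alone in the top row and remains so until the envelope changes. With probability at least $1-1/e$, a later bar step of the cycle targets the bottom row, which forces a change.

Consequently each cycle with $H\ge2$ lowers $H$ with conditional probability at least $1/(6L)$. By (2.4) the cycles end with $H=1$, except with probability $e^{-L/4}$. The same contraction, applied to the number of coinciding pairs of squares, shows that the next $u$ steps put the squares in distinct cells, except with probability $n^2e^{-n/(2L)}$.

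With weight $3n/2$ such a placement costs $5M/2$. The only accepted changes take a square to a cell of the same row that holds no square, or take the bar to an adjacent row. The latter occurs except with probability $e^{-L}$. The cost is then $2M$, which is the minimum and is attained only by optimal placements. □

Under a monotone control the bar becomes trapped instead. When it lands in an interior row it drives the squares out, and every other row becomes too expensive for it.

**Theorem 5.2** *For the instance (5.1) with relocation, every monotone control satisfies*

$$\mathbb P\big(H(X_t)\le L/2\text{ for some }t\le e^{L/10}\big)\le e^{-L/10}. \tag{5.2}$$

**Proof** Let $T=\lfloor e^{L/10}\rfloor$, let $\sigma$ be the first time that $H\le L/2$, and put $T'=\min(T,\sigma)$. Let $t_0$ be the last step $t\le T$ with $e^{-\mu_t}\ge10L/k$, or 0 if there is none. For $t_0<t\le T$ we have $\mu_t\ge1$, and $\theta_t=M/\lambda_t$ is finite and nonincreasing. Write $N_y$ for the number of squares in row $y$, and $B_t$ for the number in the row of the bar at time $t$.

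*Step 1: regularity of the run.* We claim that, except with probability $O(nLT^22^{-L/2})$, the following hold at all times up to $T'$.

(a) Each row holds at least two squares up to and including the first time $t\ge t_0$ at which it carries the bar.

(b) A row that lies in the envelope and is free of the bar throughout $[t-n/8,t]$ holds at least $79L^2$ squares at time $t$.

(c) $Q\le2L$.

(d) If $s\ge t_0$ and the bar stays in one row throughout $[s,t]$, then $B_t\le\max(B_s,66L)+L$. If also $t-s\ge n^2$, then $B_t\le67L$.

(e) Every move accepted at a step $t>t_0$ satisfies $\Delta O+\theta_t\Delta H\le L$.

(f) No $L$ successive bar steps follow each other at intervals of at most $n^2$.

Property (e) fails with probability at most $Te^{-L}$, and (f) with probability at most $T(n^2/u)^{L-1}\le Tn^{1-L}$. By (2.4) we may assume that initially $Q\le L$ and $N_y\ge4L$ for all $y$.

For (a)–(d) we apply lemma 2.1 with $\ell=L$, and sum over rows and pairs of times. By a *rate* we mean $n+1$ times a conditional probability.

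Let $y$ be a row of the envelope with $N_y\le k$. Squares leave it at rate at most $N_y$. Squares from other rows are proposed to its square-free cells at rate at least $0.9k$. These proposals are always accepted if $y$ is free of the bar, and with probability at least $e^{-\mu_t}$ otherwise.

For (a), use $Y=4L-N_y$, stopped when $N_y\le1$ or when $y$ carries the bar at a time $t\ge t_0$. Until then the arrival rate is at least $9L$ whenever $Y\geq1$.

For (b), use $Y=80L^2-N_y$ and $p=0.8/L$, stopped when $y$ leaves the envelope or receives the bar. The waiting time required by the lemma is $500L^3\le n/8$.

Before time $\sigma$, a selected square is sent to an uncovered cell of the envelope with probability at least $1/3$. So $Q$ decreases at rate at least $Q/3$. It increases at rate at most $n^2/(LM)\le1$. Taking $Y=Q-L$ gives (c).

For (d), stop at $\sigma$, when the bar moves, or when $Q>2L$. Squares leave the row of the bar at rate at least $B_t/3$. At most $4L$ squares share a cell with another square, and at most two are alone in an extreme row. These enter the row of the bar at total rate at most 5. Any other entering square has $\Delta A=0$ and $\Delta O\ge1$, so the others enter at total rate at most $ke^{-\mu_t}\le10L$. The arrival rate is thus at most $11L$. Apply the lemma to the number of squares in this row minus $\max(B_s,66L)$, and then minus $66L$, with $p=22L/(n+1)$. In the second case the required waiting time is at most $5n/p\le n^2$.

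*Step 2: trapping.* For $t\ge t_0$ let $V_t$ be the set of rows that have not carried the bar during $[t_0,t]$. Let $\tau_1=t_0<\tau_2<\cdots$ be the times at which the bar is first found in a new row, and call these rows $y_1,y_2,\dots$.

An index $j\ge2$ is *inner* if $y_j$ is neither the highest nor the lowest row of $V_{\tau_j-1}$. At time $\tau_j$ mark a highest and a lowest square, breaking ties by label. The index $j$ is *quiet* if neither marked square is selected in the next $n/8$ steps and no bar step occurs in the next $n^2$ steps.

We claim that if (a)–(f) hold and $j$ is inner and quiet, then $\tau_{j+1}>T'$. All times in this argument are at most $T'$. Put $\tau=\tau_j$, and let $t_1$ be the first $t\ge\tau+n^2$ with $\theta_{t+1}\le70L$, or $T'$ if there is none.

First we show that the bar does not move during $[\tau,t_1]$. If $t_1\le\tau+n^2$, this follows from quietness. Otherwise $\theta_t>70L$ for $\tau<t\le t_1$, and we prove by induction that neither the bar nor the envelope changes. By (a), the bar is not in an extreme row at time $\tau$.

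No move can vacate an extreme row. For the first $n/8$ steps the marked squares prevent it, and afterwards (b) does. A square move that changes the envelope therefore has $\Delta H\ge1$. By (c) it has $\Delta O\ge-2L-1$, so (e) rejects it.

A bar step can occur only after time $\tau+n^2$, when $B_t\le67L$ by (d). A target outside the envelope gives $\Delta O+\theta_t\Delta H>3L$. Another row of the envelope gives $\Delta H=0$ and, by (b), $\Delta O\ge79L^2-67L$. Both are rejected by (e), which completes the induction.

Now let $t>t_1$, so that $\theta_t\le70L$. Let $s\in[t_1,t]$ be the last time such that the bar stayed in one row throughout $[s-n^2,s]$. Then $B_s\le67L$, and by (f) the bar moves fewer than $L$ times in $(s,t]$.

A bar move out of a row that holds a square has $\Delta H\ge0$, so by (e) it raises $B$ by at most $L$. A bar move out of a row without squares ends with $B\le70L^2+L$. Together with (d), this shows that $\max(B,70L^2)$ grows by at most $L$ at each move and by at most $L$ in each stretch without a move. Hence

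$$B_t\le72L^2. \tag{5.3}$$

By (a) and (b), every row of $V_{t-1}$ holds at least $79L^2$ squares at time $t-1$. So the bar does not enter $V_{t-1}$ at time $t$, and the claim follows.

*Step 3: counting the new rows.* Suppose that (a)–(f) hold and $\sigma\le T$. By (a), we have $\sigma\geq t_0$ and $|V_\sigma|\le L/2$, so $\tau_{L/2}\le T'$. By step 2, none of the indices $2,\dots,L/2-1$ is both inner and quiet. Therefore either at least $L/4$ of them are not inner, or the first $L/4-1$ inner indices exist and none of them is quiet.

Given the past at time $\tau_j$, the index $j$ fails to be quiet with probability at most $1/4+1/n\le1/2$. Whether it is quiet is determined by time $\tau_{j+1}$. So the second alternative has probability at most $2^{1-L/4}$.

For the first alternative we use symmetry. Let $D_j$ be the event that $\tau_j\le T$ and every row of $V_{\tau_j-1}$ holds at least two squares at all times up to $\tau_j$. In the present situation $D_2,\dots,D_{L/2}$ hold by (a). Condition on $D_2,\dots,D_j$ and on $y_1,\dots,y_{j-1}$, which determine $V=V_{\tau_j-1}$.

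Permute the rows of $V$, with their contents, in the entire trajectory up to $\tau_j$. The initial law, the generation matrix and $O$ are invariant under this operation. So is the area of each placement and each candidate involved, since all rows of $V$ are occupied in them. As the control is prescribed, the probability of the trajectory is unchanged. The conditioning is preserved as well.

Hence $y_j$ is conditionally uniform on $V$, and $j$ fails to be inner with conditional probability $2/(L-j+1)\le4/L$. By successive conditioning and a union bound over sets of indices, the first alternative has probability at most $2^{L/2}(4/L)^{L/4}$.

In total,

$$\mathbb P(\sigma\le T)\le O(nLT^22^{-L/2})+2^{1-L/4}+2^{L/2}(4/L)^{L/4}\le e^{-L/10}$$

for large $L$. □

Thus a monotone control misses the optimum by a factor of at least $L/4=n^{1/3}/64$ for $\exp(\Omega(n^{1/3}))$ steps. Because the probability in (5.2) is itself exponentially small, independent restarts do not remove the gap.

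## 6 Concluding remarks

The delay in section 3 does not arise because the estimates of [12] take effect only at extremely low temperatures. Take $L=n$, $\gamma=1$ and $c\le1/(4n\ln n)$. Every placement that is not optimal then has $\overline f_c\ge n+1$, so these placements have total equilibrium probability at most $n^{2n}e^{-1/c}\le n^{-2n}$. By (3.7), no control brings the algorithm close to this equilibrium in fewer than $2^{(1-o(1))\sqrt n}$ relocation steps. The asymptotic convergence theorem therefore cannot be upgraded to a polynomial-time guarantee for (2.1), even for identical squares and even if only a constant factor is required.

Section 5 shows that the generality of the definition in [12] has algorithmic content. Among the penalizations (2.1), one that violates (PC) can be exponentially faster than all those that satisfy it, when both are run with prescribed decreasing temperatures.

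Some restrictions should be kept in mind. Our squares have the size of one grid cell, and the cost contains no wire length term. A finer grid, or a term that draws rectangles inwards, may remove the obstruction. We have no upper bound matching (3.7) for the exact optimum. Theorems 4.1 and 5.2 do not cover adaptive controls, and their exponents have not been optimized. The proof of theorem 5.2 also uses the fact that under our relocation rule the bar moves much less often than a square.
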